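\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_{n}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bbeta}{\bm{\beta}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title[Fixed effects asymptotics under misspecification]{A short proof of the large $n$ and $T$ asymptotics of the fixed effects estimator under misspecification}
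\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Galvao and Kato (2014) obtained a stochastic expansion and a central limit theorem for the fixed effects (FE) estimator in a possibly misspecified linear panel data model. Their result gives the incidental parameters bias to all orders and leaves the relative growth of $n$ and $T$ unrestricted. This paper gives a short proof, under the same conditions and with the same remainder. We center the estimator at the root of the population normal equations for the given $T$. This absorbs the whole bias series exactly, and the expansion follows from Chebyshev's inequality. The mixing bounds are proved from the definition, and one application of Lyapunov's theorem covers both rates of convergence. The same argument recovers their results on the clustered covariance matrix estimator and the cross section bootstrap. It also shows that the trimmed bootstrap covariance matrix is consistent, which they left open.
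\end{abstract}

\maketitle

\section{Introduction}

In a cross section, the large sample theory of least squares needs no correct model. One centers the estimator at the root of the population normal equations. The score is then an average of independent and identically distributed (i.i.d.) vectors with mean zero, and asymptotic normality follows in a few lines \citep{W80}.

A panel of $n$ individuals observed for $T$ periods looks harder. The fixed effects (FE) estimator has an incidental parameters bias of order $T^{-1}$ \citep{N81}, which may be far larger than its sampling error. \citet{GK14}, henceforth GK, analyzed this estimator without assuming any functional form for the conditional mean. Their main result, Proposition 3.1, expands it around a pseudo-true parameter $\bbeta_0$ and expresses the bias as an infinite series.\footnote{Numbered references to GK are to the arXiv version. Our Propositions \ref{prop:main}, \ref{prop:ccm} and \ref{prop:boot} carry the same numbers as their counterparts there.} Along any sequence $T=T_n\to\infty$, what remains is asymptotically normal at rate $(nT)^{-1/2}$ or $n^{-1/2}$, according to the kind of misspecification.

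Our first aim is to prove this result in full by the cross section argument. For each large $T$, let $\bbeta_T$ solve the population normal equations of the within regression. The bias series is exactly $\bbeta_T-\bbeta_0$, and the individual scores at $\bbeta_T$ are i.i.d.\ with mean exactly zero. We therefore need no expansion of the inverse sample design matrix, which GK develop to all orders in $T^{-1}$. We also do without the moment inequalities of \citet{Y80}, and without separate limit arguments for the two rates. A single fourth moment bound, proved by a short count, is enough. The only limit theorem we quote is Lyapunov's.

Our second aim is to carry the simplification over to inference. GK treat the cross section bootstrap by expanding both the original and the resampled estimator and then subtracting the two bias series. In our argument the bias cancels before any matrix is inverted. This shortens the proof, and it answers the question on bootstrap covariance matrix estimation in their Remark 4.6.

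The individual ingredients are classical, and our contribution is to show that they suffice. The fixed-$T$ limit $\bbeta_T$ is the object computed by \citet{N81} for autoregressions. \citet{DJ15} base their jackknife on high level conditions for estimators centered at such limits, and \citet{NO26} relate fixed-$T$ pseudo-true values to their large $T$ limits in grouped panels. The decomposition of the score and the conditioning on the individual effect are taken from GK. The covariance inequality is that of \citet{D68}, which we prove by the method of \citet{R93}. The count for the fourth moment comes from the treatment of mixing sequences in \citet[Section 27]{B95}. Our bootstrap identity is the usual one for resampling pairs in regression \citep{F81}.

Several related results have a different scope. \citet{L12} studied autoregressions with a misspecified lag order, and \citet{H07} obtained both rates in a setting without incidental parameters bias. The central limit theorem of \citet{HL19} permits arbitrary dependence within clusters, but as stated it would require $T/n\to0$ here. \citet{HJ25} derive the limit law of the FE estimator with its first order bias when $n/T$ has a finite limit. We are not aware of an earlier proof of the full result of GK other than their own.

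Section \ref{sec:bias} derives the identity on which the proof rests. Section \ref{sec:asy} states the main result, Section \ref{sec:inf} treats inference, and Section \ref{sec:con} concludes. The proof of the main result consists of Section \ref{sec:bias} and Appendix \ref{app:A}. Appendix \ref{app:B} proves the results on inference.

{\bf Notation}: We write $\bar{\bz}_i=T^{-1}\sum_{t=1}^T\bz_{it}$, $\En[\bz_i]=n^{-1}\sum_{i=1}^n\bz_i$ and $\bz^{\otimes2}=\bz\bz'$. For both vectors and matrices, $\|\cdot\|$ is the Euclidean norm of the entries, and $\|Z\|_r=(\E[\|Z\|^r])^{1/r}$. The letter $C$ stands for nonrandom constants that do not depend on $n$ or $T$.

{\bf Note on asymptotics}: An arbitrary sequence $T=T_n\to\infty$ is fixed throughout. All limits and stochastic orders refer to $n\to\infty$.

\section{Interpretation of the incidental parameters bias}
\label{sec:bias}

This section contains only algebra. The conditions under which the expectations exist and do not depend on $(i,t)$ are given in Section \ref{sec:asy}.

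We observe $(y_{it},\bx_{it})\in\mathbb{R}\times\mathbb{R}^p$ for $i\le n$ and $t\le T$. Individual $i$ has an unobserved characteristic $c_i$. Put $\tilde y_{it}=y_{it}-\E[y_{it}\mid c_i]$, $\tilde{\bx}_{it}=\bx_{it}-\E[\bx_{it}\mid c_i]$, and
\[
A=\E[\tilde{\bx}_{it}^{\otimes2}],\qquad
\bbeta_0=A^{-1}\E[\tilde{\bx}_{it}\tilde y_{it}],\qquad
\epsilon_{it}=\tilde y_{it}-\tilde{\bx}_{it}'\bbeta_0 .
\]
The vector $\bbeta_0$ is the pseudo-true parameter of GK. Both $\tilde{\bx}_{it}$ and $\epsilon_{it}$ have mean zero given $c_i$, and $\E[\tilde{\bx}_{it}\epsilon_{it}]=\bm0$. Under misspecification, however,
\[
\bmu_i=\E[\tilde{\bx}_{it}\epsilon_{it}\mid c_i]
\]
need not vanish.

The FE estimator $\hat{\bbeta}$ solves $\En[\bs_i(\hat{\bbeta})]=\bm0$,\footnote{Least squares normal equations always have a solution. If there are several, we take the one of minimum norm, here and in the bootstrap. The proofs show that this happens with probability tending to zero.} where
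\[
\bs_i(\bbeta)=\frac1T\sum_{t=1}^T(\bx_{it}-\bar{\bx}_i)\{y_{it}-\bar y_i-(\bx_{it}-\bar{\bx}_i)'\bbeta\}.
\]
Time demeaning removes functions of $c_i$, so we may replace $(y_{it},\bx_{it})$ by $(\tilde y_{it},\tilde{\bx}_{it})$. This gives
\begin{equation}
\bs_i(\bbeta)=\bu_i-\bv_i-H_i(\bbeta-\bbeta_0),
\label{score}
\end{equation}
with
\[
\bu_i=\frac1T\sum_{t=1}^T\tilde{\bx}_{it}\epsilon_{it},\qquad
\bv_i=\bar{\tilde{\bx}}_i\bar\epsilon_i,\qquad
H_i=\frac1T\sum_{t=1}^T\tilde{\bx}_{it}^{\otimes2}-\bar{\tilde{\bx}}_i^{\otimes2}.
\]
The means of these three terms are $\bm0$, $T^{-1}B_T$ and $A-T^{-1}D_T$, where
\begin{align*}
B_T&=T\,\E[\bar{\tilde{\bx}}_i\bar\epsilon_i]=\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)\E[\tilde{\bx}_{it}\epsilon_{i,t+k}],\\
D_T&=T\,\E[\bar{\tilde{\bx}}_i^{\otimes2}]=\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)\E[\tilde{\bx}_{it}\tilde{\bx}_{i,t+k}'].
\end{align*}
In a moment at lag $k$, the date $t$ is any one with $t\ge1$ and $t+k\ge1$.

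Suppose that $\|D_TA^{-1}\|<T$, which holds for large $T$ by Lemma \ref{lem:mom} below. Then the linear equation $\E[\bs_i(\bbeta)]=\bm0$ has the unique root
\begin{equation}
\begin{split}
\bbeta_T&=\bbeta_0-T^{-1}(A-T^{-1}D_T)^{-1}B_T\\
&=\bbeta_0-A^{-1}\Big\{\sum_{m=0}^\infty T^{-m-1}(D_TA^{-1})^m\Big\}B_T .
\end{split}
\label{betaT}
\end{equation}
The geometric series in the second line is the bias series of GK. Writing $\hat A=\En[H_i]$, we obtain from \eqref{score} and $\En[\bs_i(\hat{\bbeta})]=\bm0$ the exact identity
\begin{equation}
\hat A(\hat{\bbeta}-\bbeta_T)=\En[\bs_i(\bbeta_T)],\qquad\text{where }\ \E[\bs_i(\bbeta_T)]=\bm0 .
\label{key}
\end{equation}

\section{Asymptotic properties of the fixed effects estimator}
\label{sec:asy}

We work under the conditions of GK.

\begin{description}
\item[(A1)] The sequences $(c_i,y_{i1},\bx_{i1},y_{i2},\bx_{i2},\dots)$ are i.i.d.\ over $i$, and $c_i$ takes values in a Polish space. Given $c_i$, the process $(y_{it},\bx_{it})_{t\ge1}$ is stationary. Its strong mixing coefficients given $c_i$ are almost surely bounded by constants $\alpha(k)$ that satisfy $\sum_{k\ge1}k\,\alpha(k)^{\delta/(8+\delta)}<\infty$ for some $\delta>0$.
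\item[(A2)] The conditional means of $y_{it}$ and $\bx_{it}$ given $c_i$ exist. For the same $\delta$, both $\E[|\tilde y_{it}|^{8+\delta}\mid c_i]$ and $\E[\|\tilde{\bx}_{it}\|^{8+\delta}\mid c_i]$ are almost surely bounded by a constant.
\item[(A3)] The matrix $A$ is invertible.
\end{description}

The mixing bound means that, under the conditional law given $c_i$, we have $|\Pr(E\cap F)-\Pr(E)\Pr(F)|\le\alpha(k)$ whenever $E$ depends on dates up to $t$ and $F$ on dates from $t+k$ onward. We set $\alpha(0)=1$, so that this also holds for $k=0$.

Let $\tau=T$ if $\bmu_i=\bm0$ almost surely, and let $\tau=1$ otherwise. Define
\[
d_{nT}=n\tau,\qquad
\eta=\max\{d_{nT}^{-1/2},T^{-1}\},\qquad
\Sigma_{nT}=\E[(\En[\bu_i])^{\otimes2}]=n^{-1}\E[\bu_i^{\otimes2}].
\]
Since $\tau\le T$,
\begin{equation}
\sqrt{d_{nT}}\cdot n^{-1/2}\eta=\sqrt\tau\,\eta\le\max\{n^{-1/2},T^{-1/2}\}\to0 .
\label{small}
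\end{equation}
The following lemma concerns a single individual. It is all that the main proof needs to know about serial dependence.

\begin{lemma}
\label{lem:mom}
Assume (A1)--(A3). Then
\[
\|\bu_i\|_4\le C\tau^{-1/2},\qquad
\|\bv_i\|_2\le CT^{-1},\qquad
\|H_i\|_2+\|B_T\|+\|D_T\|\le C,
\]
and $d_{nT}\Sigma_{nT}=\tau\E[\bu_i^{\otimes2}]$ converges to a finite matrix $\Sigma$.
\end{lemma}

Here is the main result.

\begin{proposition}[GK]
\label{prop:main}
Assume (A1)--(A3), and let $\bbeta_T$ be given by the series in \eqref{betaT}. For every sequence $T=T_n\to\infty$,
\begin{equation}
\hat{\bbeta}-\bbeta_T=A^{-1}\Big(\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\tilde{\bx}_{it}\epsilon_{it}\Big)+O_{\Pr}\big[n^{-1/2}\max\{d_{nT}^{-1/2},T^{-1}\}\big],
\label{expansion}
\end{equation}
and
\begin{equation}
\sqrt{d_{nT}}\,(\hat{\bbeta}-\bbeta_T)\stackrel{d}{\to}N(\bm0,A^{-1}\Sigma A^{-1}),
\label{clt}
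\end{equation}
where $\Sigma=\lim_{n\to\infty}d_{nT}\Sigma_{nT}$ may be singular.
\end{proposition}

The leading term of the bias can be read off from \eqref{betaT}.

\begin{corollary}[GK]
\label{cor:bias}
Assume (A1)--(A3). The series $B=\sum_{k\in\mathbb{Z}}\E[\tilde{\bx}_{it}\epsilon_{i,t+k}]$ converges absolutely, $B_T=B+O(T^{-1})$, and $\bbeta_T=\bbeta_0-T^{-1}A^{-1}B+O(T^{-2})$.
\end{corollary}

\begin{remark}[Relation with the proof of GK]
GK start from $\hat{\bbeta}-\bbeta_0=\hat A^{-1}\En[\bu_i-\bv_i]$. There $\hat A^{-1}$ multiplies a vector whose mean is of order $T^{-1}$. Since $n$ may exceed every power of $T$, no power of $T^{-1}$ in $\hat A^{-1}$ can be discarded. Accordingly, their Lemma C.1 splits the fluctuation of $\hat A$ into three parts, bounds each, and expands the random inverse. In \eqref{key} the right side has mean zero. It is then enough to know that $\hat A=A+O_{\Pr}(n^{-1/2}+T^{-1})$, and the fluctuation of $\hat A$ is controlled by $\|H_i\|_2\le C$, which uses no mixing.
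\end{remark}

\section{Inference}
\label{sec:inf}

\subsection{Bias correction}

For even $T$, let $\hat{\bbeta}_{(1)}$ and $\hat{\bbeta}_{(2)}$ be the FE estimators from the first and the last $T/2$ periods. The half-panel jackknife of \citet{DJ15} is $\hat{\bbeta}_{1/2}=2\hat{\bbeta}-(\hat{\bbeta}_{(1)}+\hat{\bbeta}_{(2)})/2$. Apply \eqref{expansion} to all three estimators. The vector $\bu_i$ is the average of its two half-panel versions, and $2\bbeta_T-\bbeta_{T/2}=\bbeta_0+O(T^{-2})$ by Corollary \ref{cor:bias}. Hence, as in GK,
\[
\hat{\bbeta}_{1/2}-\bbeta_0=A^{-1}\En[\bu_i]+O(T^{-2})+O_{\Pr}(n^{-1/2}\eta).
\]
So $\hat{\bbeta}_{1/2}$ has the limit law in \eqref{clt} around $\bbeta_0$ whenever $\sqrt{d_{nT}}/T^2\to0$.

\subsection{Clustered covariance matrix estimator}

Given a preliminary estimator $\tilde{\bbeta}$, the estimator of $\Sigma_{nT}$ due to \citet{A87} is $\hat\Sigma_{nT}=n^{-1}\En[\bs_i(\tilde{\bbeta})^{\otimes2}]$.

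\begin{proposition}[GK]
\label{prop:ccm}
Assume (A1)--(A3) and $\tilde{\bbeta}-\bbeta_0=O_{\Pr}(\eta)$. Then
\[
\hat\Sigma_{nT}-\Sigma_{nT}=O_{\Pr}(n^{-1/2}d_{nT}^{-1/2}\eta)=o_{\Pr}(d_{nT}^{-1}).
\]
\end{proposition}

Both $\hat{\bbeta}$ and $\hat{\bbeta}_{1/2}$ meet the condition on $\tilde{\bbeta}$, by the expansions above.

\subsection{Cross section bootstrap}

Draw $n$ individuals from the sample with replacement, and let $w_i$ count the draws of individual $i$. The bootstrap estimator $\hat{\bbeta}^*$ solves $\En[w_i\bs_i(\hat{\bbeta}^*)]=\bm0$. Write $\hat A^*=\En[w_iH_i]$. Under resampling, $\hat{\bbeta}$ plays the role of $\bbeta_T$, and \eqref{key} becomes
\begin{equation}
\hat A^*(\hat{\bbeta}^*-\hat{\bbeta})=\En[w_i\bs_i(\hat{\bbeta})]=\En[(w_i-1)\bs_i(\hat{\bbeta})].
\label{keyB}
\end{equation}

Let $\Pr_W$ and $\E_W$ refer to the weights, with the data and the $c_i$ held fixed. Stochastic orders refer to the joint law. They imply the conditional orders ``in probability'' used by GK, because $\Pr\{\Pr_W(E)>a\}\le\Pr(E)/a$ for every event $E$ and every $a>0$.

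\begin{proposition}[GK]
\label{prop:boot}
Assume (A1)--(A3). Then
\begin{equation}
\hat{\bbeta}^*-\hat{\bbeta}=A^{-1}\En[(w_i-1)\bu_i]+O_{\Pr}(n^{-1/2}\eta).
\label{expansionB}
\end{equation}
If $\Sigma$ is nonsingular, then, with inequalities taken coordinatewise,
\[
\sup_{\bx\in\mathbb{R}^p}\big|\Pr_W\{\sqrt{d_{nT}}(\hat{\bbeta}^*-\hat{\bbeta})\le\bx\}-\Pr\{N(\bm0,A^{-1}\Sigma A^{-1})\le\bx\}\big|\stackrel{\Pr}{\to}0 .
\]
\end{proposition}

Convergence of second moments requires some control of nearly singular draws. Following \citet{GW05}, we replace $\hat{\bbeta}^*$ by $\hat{\bbeta}$ when the smallest eigenvalue $\lambda_{\min}(\hat A^*)$ falls below a threshold. Let $\hat\lambda$ be a function of the data with $\hat\lambda\stackrel{\Pr}{\to}\lambda\in(0,\lambda_{\min}(A))$. For example, $\hat\lambda$ may be a constant in this interval, or $\lambda_{\min}(\hat A)/2$. Define
\[
J=1\{\lambda_{\min}(\hat A^*)\ge\hat\lambda\},\qquad
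\hat V=\E_W[J(\hat{\bbeta}^*-\hat{\bbeta})^{\otimes2}].
\]

\begin{proposition}
\label{prop:var}
Assume (A1)--(A3). Then $d_{nT}\hat V\stackrel{\Pr}{\to}A^{-1}\Sigma A^{-1}$.
\end{proposition}

\begin{remark}[Relation with Remark 4.6 of GK]
GK asked whether such trimming can be justified for the FE estimator. Trimming supplies only a bound on $(\hat A^*)^{-1}$, whereas their cancellation of the bias uses an expansion of that matrix. The right side of \eqref{keyB} already has mean zero under $\Pr_W$, so a bound is all that trimming has to supply. We make no claim about the untrimmed second moment.
\end{remark}

\section{Concluding remarks}
\label{sec:con}

For each $T$, the FE estimator is a least squares estimator of $\bbeta_T$ based on $n$ i.i.d.\ individuals. The incidental parameters bias is the deterministic difference $\bbeta_T-\bbeta_0$, and it can be kept out of the probabilistic argument altogether. A fourth moment bound for time averages makes the cross section argument uniform in $T$. This explains why the results of GK hold however slowly or quickly $T$ grows.

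\appendix

\section{Proofs for Section \ref{sec:asy}}
\label{app:A}

We use two textbook facts about i.i.d.\ vectors $\bz_1,\dots,\bz_n$ whose law may depend on $n$. Chebyshev's inequality gives
\begin{equation}
\En[\bz_i]-\E[\bz_1]=O_{\Pr}(n^{-1/2}\|\bz_1\|_2),
\label{cheb}
\end{equation}
and the same holds for matrices. Lyapunov's theorem says that if $\E[\bz_1]=\bm0$, $\E[\bz_1^{\otimes2}]\to\Sigma$ and $\E[\|\bz_1\|^4]=o(n)$, then $\sqrt n\,\En[\bz_i]\stackrel{d}{\to}N(\bm0,\Sigma)$.\footnote{See \citet[Theorems 27.3 and 29.4]{B95}. Directions in the kernel of $\Sigma$ are covered by \eqref{cheb}.}

\subsection{A covariance inequality}

Put $q=4+\delta/2$ and $\theta=1-4/q=\delta/(8+\delta)$. The next lemma is a case of Davydov's inequality. We prove it so that nothing about mixing has to be quoted.

\begin{lemma}
\label{lem:cov}
Let $X\in L^q$ and $Y\in L^{q/3}$ be real random variables such that $|\Pr(E\cap F)-\Pr(E)\Pr(F)|\le a$ for all $E\in\sigma(X)$ and $F\in\sigma(Y)$. Then
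\[
|\Cov(X,Y)|\le4\theta^{-1}a^\theta\|X\|_q\|Y\|_{q/3}.
\]
\end{lemma}

\begin{proof}
By scaling and taking positive and negative parts, it suffices to prove the bound $a^\theta/\theta$ when $X,Y\ge0$ and both norms are at most one. In that case
\[
\Cov(X,Y)=\int_0^\infty\!\!\int_0^\infty\{\Pr(X>x,Y>y)-\Pr(X>x)\Pr(Y>y)\}\,dx\,dy .
\]
By the hypothesis and Markov's inequality, the absolute value of the integrand is at most
\[
\min\{a,x^{-q},y^{-q/3}\}=\int_0^a1\{x<h^{-1/q},\ y<h^{-3/q}\}\,dh .
\]
Integrating over $x$ and $y$ gives $\int_0^ah^{-4/q}\,dh=a^\theta/\theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mom}}

Put $\bzeta_{it}=\tilde{\bx}_{it}\epsilon_{it}-\bmu_i$. Let $\xi_t$ be a fixed coordinate of $(\tilde{\bx}_{it}',\epsilon_{it},\bzeta_{it}')'$, and let $\chi_t$ be another, possibly the same. Given $c_i$, these are functions of $(y_{it},\bx_{it})$ with mean zero. Their conditional $L^q$ norms are at most $C$, by (A2), the Cauchy--Schwarz inequality and $2q=8+\delta$. Lemma \ref{lem:cov}, applied under the conditional law, gives
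\begin{equation}
|\E[\xi_s\chi_t\mid c_i]|\le C\alpha(|s-t|)^\theta .
\label{second}
\end{equation}

Now take dates $t_1\le t_2\le t_3\le t_4$, and let $k=\max\{t_2-t_1,\,t_4-t_3\}$. One of the two outer variables $\xi_{t_1},\xi_{t_4}$ is separated by $k$ periods from the other three. It has mean zero, and the product of the other three is bounded in $L^{q/3}$ by H\"older's inequality. So Lemma \ref{lem:cov} gives
\[
|\E[\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}\mid c_i]|\le C\alpha(k)^\theta .
\]
For a given $k$ there are at most $T^2$ choices of $(t_2,t_3)$ and $2k+1$ choices of the two outer gaps. Therefore, by (A1),
\[
\E\Big[\Big(\sum_{t=1}^T\xi_t\Big)^4\Big]\le4!\,CT^2\sum_{k\ge0}(2k+1)\alpha(k)^\theta=O(T^2).
\]

Thus $\bar{\tilde{\bx}}_i$, $\bar\epsilon_i$ and $\bar{\bzeta}_i$ all have $L^4$ norm at most $CT^{-1/2}$. The bounds on $\bv_i$, $B_T$ and $D_T$ follow from the Cauchy--Schwarz inequality. The bound on $\bu_i=\bmu_i+\bar{\bzeta}_i$ follows because $\bmu_i$ is bounded, and vanishes in the case $\tau=T$. The bound on $H_i$ follows from $\|H_i\|\le2T^{-1}\sum_t\|\tilde{\bx}_{it}\|^2$.

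Finally, $\E[\bar{\bzeta}_i\mid c_i]=\bm0$, so that
\[
\E[\bu_i^{\otimes2}]=\E[\bmu_i^{\otimes2}]+\frac1T\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)\Gamma_k,\qquad\Gamma_k=\E[\bzeta_{it}\bzeta_{i,t+k}'].
\]
By \eqref{second}, $\sum_k\|\Gamma_k\|<\infty$. Hence $\tau\E[\bu_i^{\otimes2}]$ tends to $\sum_k\Gamma_k$ if $\bmu_i=\bm0$ almost surely, and to $\E[\bmu_i^{\otimes2}]$ otherwise. \qed

\subsection{Proof of Proposition \ref{prop:main}}

By \eqref{betaT} and Lemma \ref{lem:mom}, $\bbeta_T-\bbeta_0=O(T^{-1})$. So the i.i.d.\ vectors
\[
\bs_i(\bbeta_T)-\bu_i=-\bv_i-H_i(\bbeta_T-\bbeta_0)
\]
have $L^2$ norm $O(T^{-1})$. They have mean zero by the definition of $\bbeta_T$. Applying \eqref{cheb} to them and to $H_i$, and using \eqref{key}, we get
\begin{equation}
\hat A(\hat{\bbeta}-\bbeta_T)=\En[\bu_i]+O_{\Pr}(n^{-1/2}T^{-1}),\qquad
\hat A=A+O_{\Pr}(n^{-1/2}+T^{-1}).
\label{two}
\end{equation}
The right side of the first equation is $O_{\Pr}(d_{nT}^{-1/2})$ by \eqref{cheb}. Since $\hat A\stackrel{\Pr}{\to}A$ and $A$ is invertible, $\hat{\bbeta}-\bbeta_T=O_{\Pr}(d_{nT}^{-1/2})$ as well. Replacing $\hat A$ by $A$ in the first equation therefore costs
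\[
O_{\Pr}\{(n^{-1/2}+T^{-1})d_{nT}^{-1/2}\}=O_{\Pr}(n^{-1/2}\eta),
\]
where we used $d_{nT}\ge n$. This proves \eqref{expansion}.

By Lemma \ref{lem:mom}, the centered vectors $\sqrt\tau\,\bu_i$ have bounded fourth moments, and their covariance matrix tends to $\Sigma$. Lyapunov's theorem gives $\sqrt{d_{nT}}\,\En[\bu_i]\stackrel{d}{\to}N(\bm0,\Sigma)$, and \eqref{clt} follows from \eqref{expansion} and \eqref{small}. \qed

\subsection{Proof of Corollary \ref{cor:bias}}

By \eqref{second}, the series for $B$ converges absolutely, and $\|B_T-B\|\le CT^{-1}\sum_k|k|\,\alpha(|k|)^\theta=O(T^{-1})$. Insert this and $(A-T^{-1}D_T)^{-1}=A^{-1}+O(T^{-1})$ into \eqref{betaT}. \qed

\section{Proofs for Section \ref{sec:inf}}
\label{app:B}

\subsection{Proof of Proposition \ref{prop:ccm}}

Let $\be_i=\bs_i(\tilde{\bbeta})-\bu_i$. By \eqref{score} and Lemma \ref{lem:mom},
\begin{equation}
\En[\|\be_i\|^2]\le2\En[\|\bv_i\|^2]+2\|\tilde{\bbeta}-\bbeta_0\|^2\,\En[\|H_i\|^2]=O_{\Pr}(\eta^2).
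\label{err}
\end{equation}
Also $\En[\|\bu_i\|^2]=O_{\Pr}(\tau^{-1})$ and $\eta\le\tau^{-1/2}$. The Cauchy--Schwarz inequality then gives
\[
n\hat\Sigma_{nT}=\En[(\bu_i+\be_i)^{\otimes2}]=\En[\bu_i^{\otimes2}]+O_{\Pr}(\tau^{-1/2}\eta).
\]
By \eqref{cheb} and the bound on $\|\bu_i\|_4$, we have $\En[\bu_i^{\otimes2}]=n\Sigma_{nT}+O_{\Pr}(n^{-1/2}\tau^{-1})$, and $n^{-1/2}\tau^{-1}\le\tau^{-1/2}\eta$. Divide by $n$ and use \eqref{small}. \qed

\subsection{Proof of Proposition \ref{prop:boot}}

Let $Z_1,\dots,Z_n$ be vectors or matrices that do not involve the weights. Under $\Pr_W$, the quantity $\En[(w_i-1)Z_i]$ is the average of $n$ independent draws from their centered empirical distribution. Hence
\begin{equation}
\E_W\big[\|\En[(w_i-1)Z_i]\|^2\big]\le n^{-1}\En[\|Z_i\|^2].
\label{chebB}
\end{equation}
Apply this to $\bv_i$ and $H_i$. Since $\hat{\bbeta}-\bbeta_0=O_{\Pr}(\eta)$, equations \eqref{score}, \eqref{keyB} and \eqref{two} give
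\begin{align*}
\hat A^*(\hat{\bbeta}^*-\hat{\bbeta})&=\En[(w_i-1)\bu_i]+O_{\Pr}(n^{-1/2}\eta),\\
\hat A^*&=A+O_{\Pr}(n^{-1/2}+T^{-1}).
\end{align*}
The first right side is $O_{\Pr}(d_{nT}^{-1/2})$ by \eqref{chebB} and \eqref{small}. Replacing $\hat A^*$ by $A$, exactly as after \eqref{two}, proves \eqref{expansionB}.

Put $\bz_i=\sqrt\tau\,\bu_i$, $\bG=\sqrt n\,\En[(w_i-1)\bz_i]$ and $\bm R=\sqrt{d_{nT}}(\hat{\bbeta}^*-\hat{\bbeta})-A^{-1}\bG$. By Lemma \ref{lem:mom} and \eqref{cheb},
\begin{equation}
\E_W[\bG^{\otimes2}]=\En[\bz_i^{\otimes2}]-(\En[\bz_i])^{\otimes2}\stackrel{\Pr}{\to}\Sigma,\qquad
\En[\|\bz_i\|^4]=O_{\Pr}(1).
\label{G}
\end{equation}
Moreover, $\bm R\stackrel{\Pr}{\to}\bm0$ by \eqref{expansionB} and \eqref{small}. So every subsequence has a further subsequence along which, almost surely,
\[
\E_W[\bG^{\otimes2}]\to\Sigma,\qquad n^{-1}\En[\|\bz_i\|^4]\to0,\qquad\E_W[\min\{\|\bm R\|,1\}]\to0 .
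\]
Along it, Lyapunov's theorem applies to $\bG$ under $\Pr_W$, and the conditional law of $A^{-1}\bG+\bm R$ converges weakly to $N(\bm0,A^{-1}\Sigma A^{-1})$ almost surely. For nonsingular $\Sigma$ the limit has a continuous distribution function, so the distribution functions converge uniformly. As the first subsequence was arbitrary, convergence in probability follows. \qed

\subsection{Proof of Proposition \ref{prop:var}}

We work on the event $\{\hat\lambda\ge\lambda/2\}$, which depends only on the data and has probability tending to one. Let $K=(\hat A^*)^{-1}$ if $J=1$, and $K=0$ otherwise. Then $\|K\|\le C$. Also $K\stackrel{\Pr}{\to}A^{-1}$, because $\hat A^*\stackrel{\Pr}{\to}A$ and $\lambda<\lambda_{\min}(A)$. By bounded convergence, $\E_W[\|K-A^{-1}\|^4]\stackrel{\Pr}{\to}0$.

Let $\be_i=\bs_i(\hat{\bbeta})-\bu_i$. By \eqref{keyB},
\[
\sqrt{d_{nT}}\,J(\hat{\bbeta}^*-\hat{\bbeta})=A^{-1}\bG+(K-A^{-1})\bG+\sqrt{d_{nT}}\,K\,\En[(w_i-1)\be_i].
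\]
Under $\Pr_W$, the vector $\bG$ is a normalized sum of centered i.i.d.\ vectors, so $\E_W[\|\bG\|^4]\le C\En[\|\bz_i\|^4]=O_{\Pr}(1)$. By the Cauchy--Schwarz inequality, the second term has conditional second moment $o_{\Pr}(1)$. By \eqref{chebB}, \eqref{err} and \eqref{small}, the third has conditional second moment at most $C\tau\En[\|\be_i\|^2]=O_{\Pr}(\tau\eta^2)=o_{\Pr}(1)$. Therefore
\[
d_{nT}\hat V=A^{-1}\E_W[\bG^{\otimes2}]A^{-1}+o_{\Pr}(1),
\]
and \eqref{G} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Arellano(1987)]{A87}
Arellano, M. (1987). Computing robust standard errors for within-groups estimators. \emph{Oxford Bulletin of Economics and Statistics} 49, 431--434.

\bibitem[Billingsley(1995)]{B95}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edition. Wiley.

\bibitem[Davydov(1968)]{D68}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications} 13, 691--696.

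\bibitem[Dhaene and Jochmans(2015)]{DJ15}
Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 991--1030.

\bibitem[Freedman(1981)]{F81}
Freedman, D. A. (1981). Bootstrapping regression models. \emph{Annals of Statistics} 9, 1218--1228.

\bibitem[Galvao and Kato(2014)]{GK14}
Galvao, A. F. and Kato, K. (2014). Estimation and inference for linear panel data models under misspecification when both $n$ and $T$ are large. \emph{Journal of Business and Economic Statistics} 32, 285--309. arXiv:1403.2085.

\bibitem[Gon\c{c}alves and White(2005)]{GW05}
Gon\c{c}alves, S. and White, H. (2005). Bootstrap standard error estimates for linear regression. \emph{Journal of the American Statistical Association} 100, 970--979.

\bibitem[Hansen and Lee(2019)]{HL19}
Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

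\bibitem[Hansen(2007)]{H07}
Hansen, C. B. (2007). Asymptotic properties of a robust variance matrix estimator for panel data when $T$ is large. \emph{Journal of Econometrics} 141, 597--620.

\bibitem[Higgins and Jochmans(2025)]{HJ25}
Higgins, A. and Jochmans, K. (2025). Inference in dynamic models for panel data using the moving block bootstrap. arXiv:2502.08311, version of November 2026.

\bibitem[Lee(2012)]{L12}
Lee, Y. (2012). Bias in dynamic panel models under time series misspecification. \emph{Journal of Econometrics} 169, 54--60.

\bibitem[Nickell(1981)]{N81}
Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.

\bibitem[Nishi and Okui(2026)]{NO26}
Nishi, M. and Okui, R. (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.

\bibitem[Rio(1993)]{R93}
Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 29, 587--597.

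\bibitem[White(1980)]{W80}
White, H. (1980). Using least squares to approximate unknown regression functions. \emph{International Economic Review} 21, 149--170.

\bibitem[Yokoyama(1980)]{Y80}
Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 52, 45--57.

\end{thebibliography}

\end{document}
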